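# Universal MIME: Majority Data as a Catalyst for Minority Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chari et al. showed that a perceptron trained on a stack of majority samples can gain more from one minority sample than from one more majority sample. That comparison depends on the update rule. We ask when the inclusive training set is better for every purpose, in the sense that it can exactly simulate the all-majority set. The answer depends on the height of the stack, because the majority data act as a catalyst. For Gaussian groups with a hidden symmetric domain gap, we give a necessary and sufficient condition at every height. It is a single inequality between two overlaps. For finitely many candidate classifiers, we prove that copies of any bounded, non-degenerate majority distribution form an exact catalyst, under conditions that are necessary up to ties. Earlier general theorems on catalysis use a purpose-built catalyst or allow an error.

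## 1 Introduction

Minority samples can improve accuracy on a majority group. Chari et al. [1] call this Minority Inclusion, Majority Enhancement (MIME). Their theory starts from a stack of $K-1$ majority samples. One more majority sample gives the training set $\mathcal D_K^+$, and one minority sample gives $\mathcal D_K^-$. They identify conditions under which a perceptron prefers $\mathcal D_K^-$. A sceptic may reply that the perceptron is wasteful, and that another learner or another loss would reverse the verdict.

In this paper, we determine when that reply is unavailable. We say that *universal MIME* holds if $\mathcal D_K^-$ can be converted into a data set with exactly the law of $\mathcal D_K^+$, without knowing the ideal classifier. Whatever a learner achieves with majority data alone can then be achieved with the inclusive data.

The two training sets share $K-1$ samples, so one might expect to cancel these and compare the last sample alone. This is wrong. In one Gaussian example, universal MIME fails for every $K\le 6$ and holds for every $K\ge7$.

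### 1.1 Contributions

- We characterize universal MIME at every stack height for Gaussian groups with a hidden symmetric domain gap (Key Result 1).
- We find the sharp tolerance to a small gap. It is stricter, by a logarithmic factor, than Rényi divergences predict (Key Result 2).
- We characterize, up to ties, when a tall stack from a general bounded, non-degenerate majority gives universal MIME (Key Result 3).

### 1.2 Outline of Theoretical Scope

Theorems 1 and 2 use the fixed-backbone setting of [1], with one feature, two classes and an unknown threshold. Theorem 3 allows arbitrary features and labels, with finitely many candidates for the unknown parameter. All simulations are exact. Section 3 sketches the proofs, and the supplement gives them in full.

## 2 Related Work

**Helpful distribution shift:** Mismatched training data can beat matched data for particular algorithms and learning curves [1,2,3]. Those results fix a learner and a loss. Our comparison fixes neither.

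**Comparison of experiments:** Comparing data sets by exact simulation is due to Blackwell [4]. For one observation from a location family, the comparison reduces to a convolution equation, by an averaging argument that we reuse [5]. In our setting, the difference between the minority sample and the stack carries side information, which changes the answer.

**Catalysis:** Mu et al. [6] showed that Rényi divergences generically decide whether one two-state experiment dominates another in the presence of *some* independent experiment, called a catalyst. Farooq et al. [7] treated finitely many states, and Haapasalo [8] treated continuous outcomes. These catalysts are built from the pair being compared, and Mu et al. ask which catalysts work. Lipka-Bartosik and Skrzypczyk [9] showed that many copies of an arbitrary state work approximately. Self-catalysis of entangled states was explored in [10]. Here the catalyst is prescribed and no error is allowed. Theorem 3 shows that a large class of catalysts works exactly. Theorem 2 shows that a Gaussian stack can fail even when every Rényi inequality holds.

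## 3 Statistical Origins of Universal MIME

We make two assumptions.

- Assumption 1: both groups depend on one unknown parameter $\theta\in\Theta$. Given $\theta$, a labelled majority sample has a known law $P_\theta$, and a labelled minority sample has a known law $Q_\theta$.
- Assumption 2: samples are independent and take values in standard Borel spaces. The learner knows the group of each sample.

**Definition 1** (Dominance): *An experiment is a family of laws $E=(E_\theta)$. We write $E\succeq F$ if one Markov kernel maps $E_\theta$ to $F_\theta$ for every $\theta$. Products and powers denote independent observations.*

**Definition 2** (Universal MIME): *Let $\mathcal D_K^+=P^K$ and $\mathcal D_K^-=P^{K-1}\otimes Q$. Universal MIME holds at height $K$ if $\mathcal D_K^-\succeq\mathcal D_K^+$.*

If it holds at one height, it holds at all greater heights.

**Definition 3** (Hidden Domain Gap): *The label $y=\pm1$ is uniform, $\xi\sim N(0,1)$, and $\theta\in\mathbb R$ is the majority's ideal threshold. The features are*
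$$x^{\rm major}=\theta+y\,a_{\rm major}+\sigma\xi,\qquad x^{\rm minor}=\theta+\delta+y\,a_{\rm minor}+s\,\xi .$$
*The gap $\delta$ is uniform on $\{-b,b\}$ and unobserved. The variables $y,\xi,\delta$ are independent, and all constants are positive.*

Thus the minority consists of two unannotated subgroups, each with domain gap $b$. The class separations $a_{\rm major},a_{\rm minor}$ do not enter our conditions. They can always be chosen so that the minority is the harder group, as [1] requires.

### Key Result 1: Two overlaps decide universal MIME

Without a gap, universal MIME holds exactly when $s\le\sigma$, whatever the height. With a gap, put
$$\tau_K^2=s^2+\frac{\sigma^2}{K-1},\qquad v_K=(\sigma^2-s^2)\,\frac{\sigma^2+(K-1)s^2}{K\sigma^2}.$$
Let $\Phi$ be the standard normal distribution function. The overlap (Bayes error) of the pair $N(\pm b,\tau^2)$ is $\Phi(-b/\tau)$. We compare it with the wrapped overlap
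$$O_{\rm wrap}(v)=\Pr\Big[\cos\frac{\pi Z}{2b}<0\Big],\qquad Z\sim N(0,v).$$
This is the error of the nearest-mean rule for the pair $N(\pm b,v)$ observed modulo $4b$.

**Theorem 1:** *In the model of Definition 3, universal MIME never holds at height $1$. It holds at height $K\ge2$ if and only if $s<\sigma$ and*
$$\Phi(-b/\tau_K)\le O_{\rm wrap}(v_K).\tag{1}$$

**Proof (Sketch):** *Subtracting the stack mean from the minority sample gives a noisy reading of $\delta$. Simulation amounts to estimating $\delta$ from this reading with an exactly Gaussian error. Such an estimate guesses the sign of $\delta$ with error $O_{\rm wrap}$, so (1) is necessary. Conversely, a maximum principle gives an estimate with the right error modulo $4b$, and an explicit randomization unwraps it.* ∎

### Key Result 2: A small gap costs a logarithm that divergences miss

For $\Theta=\{0,\dots,m\}$ and $\alpha\in\mathbb R^{m+1}$ with $\sum\alpha_i=1$, let $M_E(\alpha)=\int\prod_i(dE_i)^{\alpha_i}$. Let $A_+$ contain the $\alpha$ with no negative entry, and $A_-$ those with exactly one positive entry. The unit vectors, called *vertices*, are excluded from both sets.

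**Definition 4** (Divergence Advantage): *$E$ has a divergence advantage over $F$ if $M_E<M_F$ on $A_+$, $M_E>M_F$ on $A_-$, and ${\rm KL}(E_i\|E_j)>{\rm KL}(F_i\|F_j)$ for all $i\ne j$.*

This says that all the multivariate Rényi divergences of finite order in [7] are larger for $E$. In our Gaussian model, $\sigma^2-s^2>b^2\sigma^2/s^2$ is enough to give the minority this advantage. Universal MIME needs more.

**Theorem 2:** *Fix $\sigma,c>0$ and let $s^2=\sigma^2-c\,b^2\log(\sigma/b)$. For all sufficiently small $b$:*

1. *$Q$ has a divergence advantage over $P$ on every finite set of thresholds.*
2. *If $c>8/\pi^2$, universal MIME holds at every height $K\ge2$.*
3. *If $c\le8/\pi^2$, there is a finite set of thresholds on which it fails at every height.*

**Proof (Sketch):** *Strong log-concavity gives the advantage. The Fourier series of $O_{\rm wrap}$ gives the constant. Simulations on finer and finer grids would imply the limiting form of (1), which fails when $c\le8/\pi^2$.* ∎

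### Key Result 3: Every bounded, non-degenerate majority is a catalyst

The log-likelihood ratios of a Gaussian threshold model all lie on one line. We now consider majorities without this degeneracy.

**Definition 5** (Range): *For $\Theta=\{0,\dots,m\}$, let $L=(dE_i/dE_0)_{i=1}^m$, and let $\mu_E$ be the law of $\log L$ under $E_0$. The experiment is bounded if its laws are mutually absolutely continuous and $\mu_E$ has compact support. It is non-degenerate if $\mu_E$ gives zero mass to every affine hyperplane. Its range is the convex hull of the support of $L$.*

**Theorem 3:** *Let $E,F,R$ be bounded experiments on a finite $\Theta$, with $R$ non-degenerate. Suppose $E$ has a divergence advantage over $F$, and the range of $F$ lies in the interior of the range of $E$. Then*
$$R^n\otimes E\succeq R^n\otimes F\quad\text{for all large }n.$$

*In particular, let $P,Q$ be bounded and $P$ non-degenerate. Universal MIME holds at all large heights if*

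1. *$Q$ has a divergence advantage over $P$, and*
2. *for some $K_0$, the range of $\mathcal D_{K_0}^+$ lies in the interior of the range of $\mathcal D_{K_0}^-$.*

*Conversely, universal MIME at any height implies both conditions, with weak inequalities and without the word "interior".*

**Proof (Sketch):** *We express the difference in value of any decision problem as a Hessian integrated against a matrix field. It suffices to make this field positive semidefinite. Where the stack is not extremely atypical, a local limit theorem reduces this to linear algebra. Elsewhere, the Loomis–Whitney inequality shows that the larger range wins.* ∎

## 4 Verifying the Conditions on Examples

**A Gaussian majority:** Take $\sigma=1$, $s=0.5$, $b=0.9$, $a_{\rm major}=2$ and $a_{\rm minor}=1$. Both groups have ideal threshold $\theta$. The class overlap is about $0.023$ for the majority and $0.21$ for the minority. Evaluating (1) shows that six majority samples are needed as a catalyst, and that six suffice.

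| Height $K$ | 2 | 4 | 6 | 7 | $K\to\infty$ |
|---|---|---|---|---|---|
| $\Phi(-b/\tau_K)$ | 0.2104 | 0.1193 | 0.0899 | 0.0816 | 0.0359 |
| $O_{\rm wrap}(v_K)$ | 0.1886 | 0.1161 | 0.0897 | 0.0820 | 0.0377 |
| Universal MIME | no | no | no | yes | yes |

**A logistic majority:** Replace the majority's noise by standard logistic noise, and take any finite set of thresholds $\theta_i$. The log-likelihood ratios are bounded. A nontrivial linear combination of them has derivative $\sum c_i\tanh((x-\theta_i)/2)$ with some $c_i\ne0$. This has a complex pole, so it does not vanish identically. By analyticity, the combination has countable level sets. This majority is therefore non-degenerate, even though it has only one feature.

## 5 Discussion

**Inclusion ratios:** Suppose universal MIME holds at height $K$. In a larger training set, majority samples can be replaced one at a time until $K-1$ remain. Each new set dominates the previous one.

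**Which catalysts work:** For two states, the hypotheses on $E,F$ in Theorem 3 are the Rényi order and the genericity condition of [6]. Every such pair is catalyzed by enough copies of *any* bounded experiment with an atomless likelihood ratio. This is a partial answer to the question in [6].

**Limitations:** We compare data sets, so a fixed algorithm may fail to realize the advantage. The noise laws are known, and Theorem 1 treats only a symmetric two-point gap. Theorem 3 gives no explicit height and does not settle ties.

**Conclusion:** A minority sample that cannot replace a majority sample alone may do so for every purpose once enough majority data are present.

## Supplementary Contents

Sections A, B and C prove Theorems 1, 2 and 3.

## A Proof for Theorem 1

### A.1 Reduction to estimating the gap

Subtract the known class offset from each feature. The labels are then independent of the features and carry no information about $\theta$. By sufficiency, $\mathcal D_K^+$ is equivalent to $T\sim N(\theta,\sigma^2/K)$. For $K\ge2$, $\mathcal D_K^-$ is equivalent to the independent pair
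$$U\sim N\big(\theta,\sigma^2/(K-1)\big),\qquad X=\theta+\delta+s\xi .$$
Write $\tau=\tau_K$, $v=v_K$ and $\lambda=\sigma^2/(\sigma^2+(K-1)s^2)$. Change variables to
$$A=X-U,\qquad W=U+\lambda A=\theta+\lambda\delta+\zeta .$$
Given $\delta$, we have $A\sim N(\delta,\tau^2)$. The Gaussian variable $\zeta\sim N(0,\lambda s^2)$ is uncorrelated with $A-\delta$, so it is independent of $(A,\delta)$. Also
$$\lambda s^2+\lambda^2v=\sigma^2/K .$$

Suppose a randomized function $\hat\delta$ of $A$ satisfies
$$\hat\delta-\delta\sim N(0,v),\tag{2}$$
where the law is averaged over $\delta$. Then $W-\lambda\hat\delta\sim N(\theta,\sigma^2/K)$, so universal MIME holds.

Conversely, suppose a kernel turns $(W,A)$ into $T$. Draw $\theta$ uniformly from $[-\rho,\rho]$. Replacing $W$ by an independent uniform variable $W'$ on this interval changes the law of $(W,A,\delta,\zeta)$ by at most $\mathbb E|\lambda\delta+\zeta|/(2\rho)$ in total variation. Let $T'$ be the kernel's output on $(W',A)$. Then $\hat\delta_\rho=(W'-T')/\lambda$ is a randomized function of $A$. Since $T-\theta=T-W+\lambda\delta+\zeta$,
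$$\zeta-\lambda(\hat\delta_\rho-\delta)\Rightarrow N(0,\sigma^2/K)\qquad(\rho\to\infty).$$
The two terms on the left are independent. Dividing characteristic functions shows that $v\ge0$ and
$$\hat\delta_\rho-\delta\Rightarrow N(0,v).\tag{3}$$

For $K=1$, the same argument applies with $W=X$, $\lambda=1$ and no variable $A$. Now $\hat\delta_\rho$ is independent of $\delta$. The characteristic function of $\hat\delta_\rho-\delta$ then vanishes at $\pi/(2b)$, contradicting (3).

### A.2 Necessity

Guess the sign of $\delta$ by the sign of $\sin(\pi\hat\delta_\rho/2b)$. The guess is correct whenever $\cos(\pi(\hat\delta_\rho-\delta)/2b)>0$. No guess based on $A$ has error below $\Phi(-b/\tau)$. Hence
$$\Phi(-b/\tau)\le\Pr\Big[\cos\frac{\pi(\hat\delta_\rho-\delta)}{2b}\le0\Big].$$
Passing to the limit in (3) rules out $v=0$, so $s<\sigma$. It also gives (1).

### A.3 Estimating the gap modulo $4b$

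The next lemma combines Borell's transformation of the heat equation [11] with the two-point maximum principle of Andrews and Clutterbuck [12].

**Lemma 1:** *Let $Z\sim N(0,v)$. Let $f:\mathbb R\to[0,1]$ be measurable and $4b$-periodic, and neither almost everywhere $0$ nor almost everywhere $1$. Then*
$$\big|\Phi^{-1}(\mathbb Ef(b+Z))-\Phi^{-1}(\mathbb Ef(-b+Z))\big|\le2\Phi^{-1}(1-O_{\rm wrap}(v)).$$

*Proof.* By approximation, assume $f$ is smooth with values in $(0,1)$. Let $B_t$ be standard Brownian motion. Define
$$h(y,t)=\Phi^{-1}(\mathbb Ef(y+B_t)),$$
$$p(r,t)=\Pr[r+B_t\in(0,2b)+4b\mathbb Z],\qquad \omega=\Phi^{-1}(p).$$
The heat equation gives $h_t=\frac12(h''-hh'^2)$, and $\omega$ satisfies the same equation. Also $\omega(0,t)=\omega(2b,t)=0$.

Let $\ell>0$ be a Lipschitz constant for $h(\cdot,0)$. We first check that, for all small $t_0>0$,
$$\omega(r,t_0)\ge\ell\min(r,2b-r)\qquad(0\le r\le2b).\tag{4}$$
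By reflection, $2p-1$ is the probability that Brownian motion started at $r$ stays in $(0,2b)$ until time $t$. It decreases in $t$, so $p''=2p_t\le0$. Thus $p$ is concave on $[0,2b]$, and it is symmetric about $b$.

Fix $0<r_0<\min(b,1/(4\ell))$. For small $t_0$ we have $p(r_0,t_0)\ge\max(3/4,\Phi(\ell b))$. On $[0,r_0]$, concavity gives $\omega\ge p-\frac12\ge r/(4r_0)\ge\ell r$. On $[r_0,b]$ we have $\omega\ge\ell b$. This proves (4).

On $0\le y-z\le4b$ and $0\le t\le v$, consider
$$J(y,z,t)=h(y,t)-h(z,t)-2\omega\big((y-z)/2,\,t+t_0\big).$$
By (4) and periodicity, $J\le0$ at $t=0$. Also $J=0$ when $y-z\in\{0,4b\}$. The domain is compact modulo a common period.

Suppose $J-\varepsilon t$ has a positive maximum for some $\varepsilon>0$. It occurs at a spatially interior point with $t>0$, where $J_t\ge\varepsilon$. The first-order conditions give $h'(y)=h'(z)=\omega'$. The second derivative in direction $(1,-1)$ gives $h''(y)-h''(z)-2\omega''\le0$. Therefore
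$$J_t=\tfrac12\big(h''(y)-h''(z)-2\omega''\big)-\tfrac12\omega'^2J\le0,$$
a contradiction. So $J\le0$.

Take $y=b$, $z=-b$, $t=v$, and let $t_0\to0$. Since $p(b,v)=1-O_{\rm wrap}(v)$, this proves one sign of the inequality. Replacing $f$ by $1-f$ proves the other. ∎

Blackwell's theorem for two states [4,5] says that one experiment dominates another if it can match the two acceptance probabilities of every test of the other. By the Neyman–Pearson lemma and convexity, tests of $N(\pm b,\tau^2)$ attain every pair $(p_+,p_-)$ with
$$|\Phi^{-1}(p_+)-\Phi^{-1}(p_-)|\le2b/\tau .$$
Condition (1) says that $\Phi^{-1}(1-O_{\rm wrap}(v))\le b/\tau$. So, by Lemma 1, we can generate from $A$ a variable $r$ which, for each value of $\delta$, has the law of $\delta+Z$ modulo $4b$.

### A.4 Unwrapping

Let $\gamma$ be the density of $N(0,v)$. Put $w(z)=\sum_{j\in\mathbb Z}\gamma(z+4bj)$ and $g=\gamma/w$. Then $\sum_jg(z+4bj)=1$ and
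$$1/g(z)=\sum_{j\in\mathbb Z}e^{-8b^2j^2/v}\cosh(4bjz/v).$$
So $g$ is even and decreasing in $|z|$. Define
$$k(t)=2\sum_{j\ge0}(-1)^jg(t+(2j+1)b).$$
Telescoping gives $k(z-b)+k(z+b)=2g(z)$. The same alternating sum over all $j\in\mathbb Z$ vanishes, because its even and odd terms each sum to $1$ in absolute value. Since $g$ is even, it follows that $k$ is even. For $t\ge0$ the terms decrease in size, so $k\ge0$ everywhere.

Given $r$, output each point $t$ of the two progressions $r+4b\mathbb Z$ and $2b-r+4b\mathbb Z$ with probability $k(t)/2$. By evenness, these probabilities sum to
$$\tfrac12\sum_j\big[k(r+4bj)+k(r-2b+4bj)\big]=\sum_jg(r-b+4bj)=1 .$$
Call the output $\hat\delta$. For both $\delta=\pm b$ we have $w(2b-t-\delta)=w(t-\delta)$. Thus $\hat\delta$ has conditional density $k(t)w(t-\delta)$. The density of $\hat\delta-\delta$ is
$$\tfrac12w(z)\big[k(z+b)+k(z-b)\big]=\gamma(z).$$
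This is (2). ∎

## B Proof for Theorem 2

Rescale so that $\sigma=1$.

**Part 1.** The density of $\delta+s\xi$ is $e^{-V}$, where
$$V(x)=\frac{x^2}{2s^2}-\log\cosh\frac{bx}{s^2}+\text{const}.$$
Hence $V''\ge\kappa:=s^{-2}-b^2s^{-4}$. We have $\kappa>1$ exactly when $1-s^2>b^2/s^2$, which holds for small $b$.

For distinct thresholds $\theta_i$, put $\bar\theta=\sum\alpha_i\theta_i$ and $\Sigma=\sum\alpha_i\theta_i^2-\bar\theta^2$. Then $M_P(\alpha)=e^{-\Sigma/2}$. On $A_+$ we have $\Sigma>0$, and Jensen's inequality for the convex function $V(x)-\kappa x^2/2$ gives
$$\sum\alpha_iV(x-\theta_i)\ge V(x-\bar\theta)+\kappa\Sigma/2 .$$
Thus $M_Q\le e^{-\kappa\Sigma/2}<M_P$. On $A_-$, Jensen's inequality reverses and $\Sigma<0$, so $M_Q>M_P$. Finally, $\int V'e^{-V}=0$ gives
$${\rm KL}(Q_i\|Q_j)\ge\kappa(\theta_i-\theta_j)^2/2>{\rm KL}(P_i\|P_j).$$

**Part 2.** Put $q=e^{-\pi^2v/(8b^2)}$. The Fourier series of the square wave gives
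$$1-2O_{\rm wrap}(v)=\frac4\pi\sum_{j\ge0}\frac{(-1)^jq^{(2j+1)^2}}{2j+1}\in\Big[\frac{8q}{3\pi},\frac{4q}{\pi}\Big].\tag{5}$$
As $b\to0$, we have $v_2\sim c\,b^2\log(1/b)$ and $\tau_2\to\sqrt2$. If $c>8/\pi^2$, then $1-2O_{\rm wrap}(v_2)=o(b)$, whereas $1-2\Phi(-b/\tau_2)\sim b/\sqrt\pi$. So (1) holds at height $2$, and universal MIME holds at all heights $K\ge2$.

**Part 3.** Let $v_\infty=s^2(1-s^2)$. If $c\le8/\pi^2$, the corresponding $q$ is at least $b$. By (5), $1-2O_{\rm wrap}(v_\infty)\ge0.84\,b$. Also $1-2\Phi(-b/s)\le0.80\,b/s$. Hence, for small $b$,
$$O_{\rm wrap}(v_\infty)<\Phi(-b/s).\tag{6}$$

Let $\Theta_l=2^{-l}\mathbb Z\cap[-1,1]$. Suppose that, for every $l$, universal MIME holds on $\Theta_l$ at some height $K=K(l)$. Use sums as sufficient statistics. A kernel then turns $S\sim N((K-1)\theta,K-1)$ and $X$ into $T\sim N(K\theta,K)$. In particular, $\mathbb E_\theta e^{-\theta T}=e^{-K\theta^2/2}$ for $\theta\in\Theta_l$.

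The likelihood ratio of $(S,\delta,X)$ at $\theta$ against $0$ is
$$\exp\Big(\theta S-\frac{(K-1)\theta^2}2+\frac{\theta(X-\delta)}{s^2}-\frac{\theta^2}{2s^2}\Big).$$
Put $\hat\delta_l=X+s^2(S-T)$. Changing measure gives
$$\mathbb E_0\,e^{\theta(\hat\delta_l-\delta)/s^2}=e^{v_\infty\theta^2/(2s^4)}\qquad(\theta\in\Theta_l).$$
These moment generating functions converge on a dense subset of an interval around $0$. By convexity they converge throughout its interior. Therefore $\hat\delta_l-\delta\Rightarrow N(0,v_\infty)$.

At $\theta=0$, the variable $\hat\delta_l$ is a randomized function of $X=\delta+s\xi$. The argument of Section A.2 gives $\Phi(-b/s)\le O_{\rm wrap}(v_\infty)$, contradicting (6). ∎

## C Proof for Theorem 3

The argument is a matrix analogue of Pólya's theorem [15], in which repeated convolution turns a positive transform into positive coefficients.

Identify $\alpha$ with $(\alpha_1,\dots,\alpha_m)$, so that $M_E(\alpha)=\int e^{\alpha\cdot u}d\mu_E(u)$. Write $\langle Y,Y'\rangle={\rm tr}(YY')$ for symmetric matrices, and order them by positive semidefiniteness. Let $\mathbb B_\varepsilon$ be the closed ball of radius $\varepsilon$ about $0$. Put
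$$H(\alpha)=\alpha\alpha^T-{\rm diag}(\alpha).$$

The Blackwell–Sherman–Stein theorem [4,5] says that $E\succeq F$ if and only if $\int\psi\,d\mu_E\ge\int\psi\,d\mu_F$ for every $\psi(u)=\varphi(e^u)$ with $\varphi$ convex. For bounded experiments, smooth $\varphi$ suffice. For such $\psi$,
$$H(\partial)\psi=\nabla^2\psi-{\rm diag}(\nabla\psi)={\rm diag}(e^u)\,\nabla^2\varphi\,{\rm diag}(e^u)\ge0 .$$

### C.1 Linear algebra

The quadratic form
$$z\mapsto\Big(\sum_{i=0}^m\alpha_iz_i\Big)^2-\sum_{i=0}^m\alpha_iz_i^2$$
is unchanged by adding a constant to all $z_i$. Its matrix on $\{z_0=0\}$ is $H(\alpha)$. Relabelling the states therefore changes $H$ by a fixed congruence. The matrix vanishes only at the vertices. Elsewhere there are three cases.

- On $A_+$ it is negative semidefinite, by Jensen's inequality.
- On $A_-$ it is positive semidefinite. To see this, set $z_i=0$ at the positive entry of $\alpha$.
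- Otherwise it is indefinite. Here $\alpha$ has a negative entry $\alpha_j$ and two positive entries. The form is positive at the $j$th unit vector. It is negative at a nonzero $z$ supported on the two positive entries with $\sum\alpha_iz_i=0$.

Call a symmetric matrix polynomial $S(\alpha)$ *null* if $\langle S,H\rangle\equiv0$.

**Lemma 2:** *Let $B(\alpha)$ be a smooth symmetric matrix function, and let $D=\langle B,H\rangle$. Suppose $D<0$ on $A_+$ and $D>0$ on $A_-$. Suppose also that, at each vertex, $D$ has negative derivative towards every other vertex. Then for each $\alpha^*$ there is a null $S$ with $(B+S)(\alpha^*)$ positive definite.*

*Proof.* Suppose $\alpha^*$ is not a vertex. In each of the three cases, there is a positive definite $Y$ with $\langle Y,H(\alpha^*)\rangle=D(\alpha^*)$. Put $C=Y-B(\alpha^*)$. Then
$$S=\frac{\langle H,H\rangle C-\langle C,H\rangle H}{\langle H(\alpha^*),H(\alpha^*)\rangle}$$
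is null, and $S(\alpha^*)=C$.

If $\alpha^*$ is a vertex, relabel so that $\alpha^*=0$. Then $B_{jj}(0)=-\partial_jD(0)>0$. For $i\ne j$, the polynomial
$$(1-\alpha_i)(e_ie_j^T+e_je_i^T)+2\alpha_je_ie_i^T$$
is null. A linear combination of these cancels the off-diagonal entries of $B(0)$ and leaves its diagonal unchanged. ∎

### C.2 Smoothing

**Lemma 3:** *Under the hypotheses of Theorem 3, there is a bounded experiment $E'$ with the following properties.*

1. *Under $E'_0$, the law of its likelihood vector dominates a positive multiple of Lebesgue measure on an open convex set $\Omega$ containing the range of $F$.*
2. *$E\succeq E'\otimes G$ for every bounded $G$ whose likelihood ratios are uniformly close enough to $1$.*
3. *$E'$ has a divergence advantage over $F$.*

*Proof.* Choose a polytope $\Pi$ that lies in the interior of the range of $E$ and contains the range of $F$ in its interior.

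Consider the vectors $\int gL\,dE_0$, where $g\ge0$ is bounded and $\int g\,dE_0=1$. They form a convex set whose closure contains the support of $L$. This set therefore contains $\Pi$. By interpolating over a triangulation, we represent each $p\in\Pi$ by such a function $g_p$, jointly measurable and uniformly bounded.

Fix a small $\eta>0$. On observing $x$ from $E$, report $p\in\Pi$ with density $\eta g_p(x)$. With the remaining probability, report $x$. Call this experiment $\bar E$. The report $p$ has density $\eta$ in state $0$ and likelihood vector $p$. The report $x$ keeps its likelihood vector.

Now set $E'_i=(1-\eta)\bar E_i+\eta\bar E_0$. This replaces $L$ by $(1-\eta)L+\eta\mathbf 1$, so property 1 holds for small $\eta$.

The laws $\bar E_i$ are linearly independent, because the range of $\bar E$ has nonempty interior. Choose bounded functions $a_i$ with $\int a_i\,d\bar E_j=\mathbf 1_{i=j}$. The kernel
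$$x\mapsto\big((1-\eta)\delta_x+\eta\bar E_0\big)\otimes G_0+\sum_ia_i(x)\,E'_i\otimes(G_i-G_0),$$
where $\delta_x$ is a point mass, has total mass one and maps $\bar E_j$ to $E'_j\otimes G_j$. If $dG_i/dG_0$ is uniformly close to $1$, the term $\eta\bar E_0\otimes G_0$ dominates the signed sum. The kernel is then nonnegative, which proves property 2.

As $\eta\to0$, we have $M_{E'}\to M_E$ locally in $C^1$. The derivative of $M_E$ at vertex $i$ towards vertex $j$ is $-{\rm KL}(E_i\|E_j)$. So the strict KL inequalities persist, and they control the sign of $M_{E'}-M_F$ on $A_\pm$ near the vertices. The advantage therefore persists on any fixed bounded part of $A_\pm$.

It remains to treat large $\alpha\in A_-$. There $\prod_{i\ge1}L_i^{\alpha_i}$ is convex in $L$, so its maximum over the range of $E$ is attained on the support. Interior containment of the ranges gives an $\varepsilon_0>0$ with
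$$\max_{{\rm supp}\,\mu_E}\alpha\cdot u\ge\max_{{\rm supp}\,\mu_F}\alpha\cdot u+2\varepsilon_0|\alpha| .$$
Balls of radius $\varepsilon_0$ centred on the compact support of $\mu_E$ have mass bounded below. Hence $M_E\ge c_0e^{\varepsilon_0|\alpha|}M_F$ on $A_-$, for some $c_0>0$. By construction, $M_{E'}\ge\frac12e^{-C_0\eta|\alpha|}M_E$ with $C_0$ independent of $\eta$. These bounds handle all large $\alpha$, uniformly in small $\eta$. ∎

### C.3 The matrix field

Let $a$ be uniform on a closed ball about $\mathbf 1$ inside $\Omega$, and let $t$ be uniform on $[0,1]$. Let $L$ be the likelihood vector of $F$ in state $0$. Take these independent, and put $y=a+t(L-a)$ and $z_i=(L_i-a_i)/y_i$. Define a positive semidefinite matrix measure by
$$\int f\,d\nu_F=\mathbb E\big[(1-t)f(\log y)\,zz^T\big].$$
Define $\nu_{E'}$ in the same way. Apply Taylor's formula to $\psi(\log L)$ at $a$. The constant and linear terms are the same for both experiments, since $\mathbb EL=\mathbf 1$. Thus, for every smooth $\psi$,
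$$\int\psi\,d(\mu_{E'}-\mu_F)=\int\langle H(\partial)\psi,\,d(\nu_{E'}-\nu_F)\rangle.\tag{7}$$

The support of $\nu_F$ is a compact subset of $\log\Omega$. On each compact subset of $\log\Omega$, the measure $\nu_{E'}$ dominates a positive multiple of ${\rm Id}\,du$. To see this, restrict $t$ to a short interval just below $1$, so that $L=a+(y-a)/t$ lies in $\Omega$. Change variables from $L$ to $y$. Then use property 1 of Lemma 3 and $\mathbb E_a(y-a)(y-a)^T\ge{\rm Cov}(a)$.

Choose $G$ as in Lemma 3, with $\mu_G$ having a smooth density of sufficiently small support. Let $h$ be the density of $\mu_G*(\nu_{E'}-\nu_F)$. It is smooth and compactly supported. By the preceding paragraph, there are a compact set $N$ and constants $c,C,\varepsilon>0$ with
$$h\ge\big(c\,\mathbf 1_{N+\mathbb B_\varepsilon}-C\,\mathbf 1_N\big){\rm Id}.\tag{8}$$

Put $B(\alpha)=\int e^{\alpha\cdot u}h(u)\,du$. By (7),
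$$\langle B,H\rangle=M_G\,(M_{E'}-M_F),$$
so Lemma 2 applies. By (8), $B$ is positive definite outside a compact set. A partition of unity now gives finitely many null polynomials $S_l$ and smooth compactly supported functions $\chi_l$ such that
$$B+\sum_l\chi_lS_l\quad\text{is positive definite everywhere.}\tag{9}$$

Let $h_n=\mu_R^{*n}*h$. Applying (7) to translates of $\psi$ gives
$$\int\psi\,d\big(\mu_{R^n\otimes G\otimes E'}-\mu_{R^n\otimes G\otimes F}\big)=\int\langle H(\partial)\psi,h_n\rangle\,du.\tag{10}$$
We will make $h_n$ positive semidefinite without changing this integral.

### C.4 Extremely atypical stacks

Let $Y_1,Y_2,\dots$ be independent with law $\mu_R$, and let $T_n=Y_1+\dots+Y_n$. For a compact set $A$, put $A'=A-{\rm supp}\,\mu_R$. If $T_n\in A$, then $T_n-Y_i\in A'$ for every $i$.

The Loomis–Whitney inequality for product measures [14] says that
$$\Pr\Big[\bigcap_{i=1}^n\mathcal E_i\Big]\le\prod_{i=1}^n\Pr[\mathcal E_i]^{1/(n-1)}$$
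when $\mathcal E_i$ does not depend on coordinate $i$. Hence $\Pr[T_{n-1}\in A']\ge\Pr[T_n\in A]^{1-1/n}$.

By compactness, every $\varepsilon$-ball centred on the support of $\mu_R$ has mass at least some $c_1>0$. Taking the last step in a suitable such ball gives
$$\Pr[T_n\in A+\mathbb B_\varepsilon]\ge c_1\Pr[T_n\in A]^{1-1/n}.$$
Apply this with $A=u-N$, and fix $\Gamma>0$ with $cc_1e^\Gamma\ge C$. By (8),
$$h_n(u)\ge0\quad\text{whenever}\quad\Pr[T_n\in u-N]\le e^{-\Gamma n}.\tag{11}$$

Let $\Lambda=\log M_R$, let $I$ be its Legendre transform, and let $\mathcal K$ be the interior of the convex hull of ${\rm supp}\,\mu_R$. Supporting hyperplanes have zero mass, so $I=\infty$ outside $\mathcal K$. Thus $\{I\le\Gamma+1\}$ is a compact subset of $\mathcal K$.

By Cramér's large deviation upper bound, $T_n/n$ leaves any fixed neighbourhood of this set with probability at most $e^{-\Gamma n}$, for large $n$. Since $N$ is bounded, (11) gives a compact set $\mathcal C\subset\mathcal K$ such that, for large $n$,
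$$h_n(u)\ge0\quad\text{whenever }u/n\notin\mathcal C.\tag{12}$$

### C.5 The remaining stacks

The map $\nabla\Lambda$ is a diffeomorphism from $\mathbb R^m$ onto $\mathcal K$, with inverse $\nabla I$. Enlarge $\mathcal C$ to contain each $\nabla\Lambda({\rm supp}\,\chi_l)$. For $u/n\in\mathcal K$, put
$$\alpha_n(u)=\nabla I(u/n),\qquad g_n(u)=\frac{e^{-nI(u/n)}}{\sqrt{(2\pi n)^m\det\nabla^2\Lambda(\alpha_n(u))}} .$$

We use Stone's local limit theorem in its large deviation form [13]. It applies to a compactly supported law whose characteristic function has modulus below $1$ away from the origin. Non-degeneracy implies this condition, since otherwise $\mu_R$ would be carried by countably many parallel hyperplanes. For continuous compactly supported $f$, the theorem gives
$$(\mu_R^{*n}*f)(u)=g_n(u)\Big(\int f(y)e^{\alpha_n(u)\cdot y}dy+o(1)\Big),$$
uniformly for $u/n\in\mathcal C$. Applied to each entry of $h$, it gives $h_n=g_n\,(B(\alpha_n)+o(1))$.

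Define the smooth, compactly supported correction
$$r_n=\sum_lS_l(-\partial)\big[\chi_l(\alpha_n)\,g_n\big].$$
Integration by parts and $\langle S_l,H\rangle\equiv0$ show that $\int\langle H(\partial)\psi,r_n\rangle\,du=0$ for every smooth $\psi$.

A derivative $-\partial_j$ falling on $e^{-nI(u/n)}$ multiplies it by the $j$th entry of $\alpha_n$. All other factors are constants or fixed smooth functions of $u/n$, whose derivatives are $O(1/n)$. Hence, uniformly for $u/n\in\mathcal C$,
$$h_n+r_n=g_n\Big[\Big(B+\sum_l\chi_lS_l\Big)(\alpha_n)+o(1)\Big].$$
By (9), this is positive definite for large $n$. For $u/n\notin\mathcal C$, we have $r_n=0$ and (12) applies. So $h_n+r_n\ge0$ everywhere.

It follows that (10) is nonnegative whenever $H(\partial)\psi\ge0$. Therefore
$$R^n\otimes E\succeq R^n\otimes G\otimes E'\succeq R^n\otimes G\otimes F\succeq R^n\otimes F .$$

### C.6 Application to the stacks

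The transform $M$ is multiplicative under products, and KL is additive. So $\mathcal D_{K_0}^-$ inherits a divergence advantage over $\mathcal D_{K_0}^+$. Apply the first part with $E=\mathcal D_{K_0}^-$, $F=\mathcal D_{K_0}^+$ and $R=P$.

Conversely, suppose $\mathcal D_K^-\succeq\mathcal D_K^+$. Apply the convex criterion to the functions defining $M$ and KL, and cancel the $K-1$ common factors. This gives the weak divergence inequalities. Applying it to the distance from $L$ to the range of $\mathcal D_K^-$ gives containment of the ranges. ∎
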